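\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}\def\bR{\mathbb{R}}
\def\cQ{\mathcal{Q}}\def\cL{\mathcal{L}}\def\cV{\mathcal{V}}\def\sF{\mathscr{F}}
\def\Th{\boldsymbol{\Theta}}

\title{Adaptive robust control and doubling priors:\\ infinite time horizon case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\noindent
\begin{tabular}{l@{\ }p{370pt}}
\hline\\[-.4em]
\textsc{Abstract:} & In adaptive robust control an adversary picks the law of each observation from the current confidence region, and thereby moves all later regions. We ask what the regions can be made to converge to. We consider regular exponential families satisfying a moment condition, a recursive sample mean, and Wald ellipsoids. As the confidence level varies, the possible limit laws are exactly the doubling measures, locally and up to equivalence. At a fixed level we find the exact exponents with which the adversary can hit or avoid a small ball. For squared radii $\kappa_t/t$, with $1\le\kappa_t=O(\ln t)$ nondecreasing, we give an integral test for the existence of atoms. Its threshold is half the radius in the law of the iterated logarithm. For contractive systems with unknown Gaussian covariance, the limit laws determine the risk-sensitive value under vanishing discount.\\[.6em]
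\textsc{Keywords:} & adaptive robust control, recursive confidence regions, risk-sensitive criterion, doubling measures, thin sets, integral test.\\[.4em]
\textsc{MSC2020:} & 93E35, 93E20, 62F25, 60G30, 28A75\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

This work examines what a controller expects to learn in the \emph{adaptive robust} formulation of a risk-sensitive control problem. In that formulation, due to Bielecki, Chen and Cialenco \cite{BCC21} and based on \cite{BCCCJ19}, the controller updates an estimator $C_t$ of the unknown parameter, together with a confidence region around it. Nature selects the law of the next observation from this region, and a control is judged by its worst performance over the resulting family $\cQ$ of probability measures.

The motivation for the method is that, under the true law, the regions shrink to the true parameter (cf.\ \cite{BCC17}). The criterion, however, involves only the measures in $\cQ$, and under those it is nature that feeds the estimator. This raises a question that we have not found in the literature: \emph{to what extent can nature choose the limit $C_\infty$, and which parameters does the family $\cQ$ therefore leave out?}

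We answer it for regular exponential families with a moment condition, the recursive sample mean, and Wald ellipsoids of squared radius $\kappa/t$ in dimension $d$. This covers the covariance estimator of \cite[Section~4]{BCC21} on the full cone of covariance matrices.
\begin{enumerate}[(1)]
\item On each cube of parameters the law of $C_\infty$ is a doubling measure. Conversely, for every doubling prior on the cube, and $\kappa$ large enough, some member of $\cQ$, conditioned on $C_\infty$ lying in the cube, is equivalent to the Bayesian law of the whole observation sequence (Theorem~\ref{th:main}). Hence a set of parameters is ignored at all confidence levels if and only if it is null for all doubling measures.
\item The largest probability that $C_\infty$ lies within $\varepsilon$ of a given point is of order $\varepsilon^{\delta(\sqrt\kappa)}$, and the smallest order that nature can attain is $\varepsilon^{\delta(-\sqrt\kappa)}$. Here $\delta$ is a principal eigenvalue that depends on the model only through $d$ (Theorem~\ref{th:exp}).
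\item If $\kappa$ is replaced by a nondecreasing sequence $1\le\kappa_t=O(\ln t)$, then nature can force a prescribed limit with positive probability if and only if $\sum_t t^{-1}\kappa_t^{d-1/2}e^{-2\kappa_t}<\infty$ (Theorem~\ref{th:test}).
\end{enumerate}

The closest earlier results that we know concern $\kappa=0$, when $\cQ$ consists of the plug-in law alone. The idea that this law is as good as a Bayesian one outside a Lebesgue null set of parameters goes back to Dawid \cite{Daw84}. The law of $C_\infty$ is then a martingale posterior \cite{FHW23}, whose asymptotics are studied in \cite{FY24,GLPR24}. These works have no adversary. For any $\kappa>0$ Lebesgue null sets cease to be the right notion, since nature can make $C_\infty$ singular.

We also borrow from two other areas. Result (1) parallels the link between doubling measures and elliptic harmonic measures \cite{BA56,CFK81}, and Gaussian averages of doubling measures, which appear below as posteriors, are used in \cite{FKP91}. Anomalous small-ball exponents are known for martingales with controlled variance \cite{GPZ14,AZ16}, and we follow \cite{AZ16} in using a self-similar solution as a test function. In our problem the control is a drift of critical size.

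Section~\ref{sec:setup} contains the model. In Section~\ref{sec:fixed}, the core of the paper, we treat a fixed confidence level, and in Section~\ref{sec:grow} we let the level grow. Section~\ref{sec:ex} returns to the covariance example and draws the consequences for the risk-sensitive value.

We note that the characterization in (1) is over all confidence levels taken together. We do not describe the exact set of limit laws at one given level.

\section{Risk-sensitive control with recursive confidence ellipsoids}\label{sec:setup}

Let $(P_\theta,\ \theta\in\Th)$ be a minimal regular exponential family on $\bR^m$, with densities $\exp(\eta(\theta)\cdot H(z)-\Lambda(\theta))$, parameterized by the mean $\theta=\int H\,dP_\theta\in\bR^d$. Thus $\Th$ is open and convex, $H\in\overline\Th$ almost surely, and the covariance matrix $M(\theta)$ of $H$ is positive definite and smooth in $\theta$. Our standing assumption is that, for every $p\ge1$,
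\begin{equation}\label{eq:mom}
\|H\|_{L^p(P_\theta)}\le K_p(1+|\theta|),\qquad\theta\in\Th .
\end{equation}
It holds for the Gaussian, Poisson and multinomial families.

We start the clock at $t=1$. Let $Z_2,Z_3,\ldots$ be the canonical process, $\sF_t=\sigma(Z_2,\ldots,Z_t)$, and let $\bP_\theta$ be the law under which the $Z_t$ are independent with distribution $P_\theta$. The estimator is
\begin{equation}\label{eq:C}
C_{t+1}=\frac{tC_t+w_tH(Z_{t+1})}{t+1},\qquad C_1=c_1\in\Th .
\end{equation}
Here either $w_t\equiv1$, or $\Th$ is a cone and $w_t=t/(t+1)$, which is the recursion of \cite{BCC21}. In both cases $C_t\in\Th$. The confidence regions are
\[
\tau(t,c)=\big\{\theta\in\Th:\ t\,(\theta-c)^\top M(c)^{-1}(\theta-c)\le\kappa_t\big\},
\]
where $\kappa_t\ge0$ is nondecreasing and $O(\ln t)$. We put $k_t=\sqrt{\kappa_t}$. A fixed confidence level corresponds to $\kappa_t\equiv\kappa$, a quantile of the $\chi^2_d$ distribution.

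A \emph{strategy of nature} is an adapted process $\psi$ with $\psi_t\in\tau(t,C_t)$. It defines the measure $\bQ^\psi$ under which $Z_{t+1}$ has conditional law $P_{\psi_t}$ given $\sF_t$. We denote the family of these measures by $\cQ$, or by $\cQ_\kappa$ when $\kappa_t\equiv\kappa$. A control $\varphi$ is an adapted process with values in a finite set $A$, and it drives the state $X_{t+1}=S(X_t,\varphi_t,Z_{t+1})$ from a given $X_1$. For a bounded reward $\mathsf r$, a discount factor $\beta\in(0,1)$ and $\gamma\ne0$, the normalized adaptive robust risk-sensitive value is
\begin{equation}\label{eq:V}
\cV_\beta(\gamma)=\sup_\varphi\inf_{\bQ\in\cQ}\frac1\gamma\ln\bE_\bQ\exp\Big(\gamma(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathsf r(X_t,\varphi_t)\Big).
\end{equation}

\begin{remark}
(i) The parameter set in \cite{BCC21} is compact. We use the whole open set $\Th$, which \eqref{eq:C} preserves without any projection.\\
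(ii) We allow nature to use the whole history, but every strategy of nature that we construct is a function of $(t,C_t)$.
\end{remark}

Throughout, $\bE_t$ is conditional expectation given $\sF_t$, and $B(x,r)$ is a closed ball. The letter $K$ stands for constants that may change from line to line and do not depend on $t$ or on $\bQ\in\cQ$. We write $a\asymp b$ if $K^{-1}b\le a\le Kb$.

\section{The limit of the estimator under the adaptive robust measures}\label{sec:fixed}

\subsection{Auxiliary estimates}

The first two lemmas hold for any sequence $\kappa_t$ as above. Put $\nu_t=t^{-1/2}+\sum_{s\ge t}k_ss^{-3/2}$. This is $O(\sqrt{\ln t/t})$ in general and $O(t^{-1/2})$ for constant $\kappa$.

\begin{lemma}\label{le:conv}
For $p\ge2$ and $\bQ\in\cQ$ we have $\big(\bE_t\sup_{s\ge t}|C_s-C_t|^p\big)^{1/p}\le K_p\nu_t(1+|C_t|)$. In particular, $C_\infty=\lim_t C_t\in\overline\Th$ exists $\bQ$-a.s.
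\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $|\psi_s-C_s|\le Kk_ss^{-1/2}(1+|C_s|)$. Hence the conditional mean of $C_{s+1}-C_s$ is at most $K(k_ss^{-3/2}+s^{-2})(1+|C_s|)$ in norm, and its conditional $L^p$ norm is at most $K(1+|C_s|)/s$. Let $x_n<\infty$ be the $\sF_t$-conditional $L^p$ norm of $\max_{t\le s\le n}|C_s-C_t|$. The Burkholder and Minkowski inequalities give $x_n\le K\nu_t(1+|C_t|+x_n)$. This proves the claim once $K\nu_t\le1/2$. The one-step bound covers the finitely many earlier $t$.
\end{proof}

Fix a compact set $J\subset\Th$ and a target $\theta\in J$. The constants in this subsection are uniform in $\theta\in J$. Define
\[
U_t=\sqrt t\,M(\theta)^{-1/2}(C_t-\theta),\quad V_t=\sqrt t\,M(\theta)^{-1/2}(C_\infty-\theta),\quad b_t=\sqrt t\,M(C_t)^{-1/2}(\psi_t-C_t),
\]
so that $|b_t|\le k_t$. The \emph{aiming} strategy takes $b_t=-k_tU_t/|U_t|$, and the \emph{avoiding} strategy takes $b_t=k_tU_t/|U_t|$. Both take $b_t=0$ if $U_t=0$ or if the prescribed $\psi_t$ lies outside $\Th$. Every $\bQ\in\cQ$ is equivalent to $\bP_\theta$ on $\sF_t$, so the central limit theorem gives
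\begin{equation}\label{eq:pos}
\bQ(|U_t|\le1/2)>0\quad\text{for all large }t.
\end{equation}
For $b\in\bR^d$ let $\cL^bf(u)=\frac12\Delta f(u)+(\frac u2+b)\cdot\nabla f(u)$.

\begin{lemma}\label{le:gen}
For large $t$ the following holds on $\{|U_t|\le t^{1/10}\}$. Every $b_t$ with $|b_t|\le k_t$ is available to nature. If $|f|\le D_0$ on $\bR^d$, and if $\nabla f$, $\nabla^2f$ and the Lipschitz constant of $\nabla^2f$ are bounded by $D_1$ on $B(U_t,1)$, then for every $p\ge1$
\[
\big|\bE_tf(U_{t+1})-f(U_t)-t^{-1}\cL^{b_t}f(U_t)\big|\le KD_1t^{-4/3}+K_pD_0t^{-p}.
\]
\end{lemma}

\begin{proof}
On this event the whole ellipsoid around $C_t$ lies within $Kt^{-2/5}$ of $\theta$, hence in $\Th$. By \eqref{eq:C},
\begin{equation}\label{eq:dU}
\xi:=U_{t+1}-U_t=\Big(\sqrt{\tfrac t{t+1}}-1\Big)U_t+\frac{M(\theta)^{-1/2}(w_tH(Z_{t+1})-\theta)}{\sqrt{t+1}} .
\end{equation}
Both $M(C_t)$ and $M(\psi_t)$ equal $M(\theta)+O(t^{-2/5})$. Therefore
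\[
\bE_t\xi=t^{-1}(U_t/2+b_t)+O(t^{-4/3}),\quad\bE_t\xi\xi^\top=t^{-1}I+O(t^{-4/3}),\quad\bE_t|\xi|^p\le K_pt^{-p/2}.
\]
Apply Taylor's formula on $\{|\xi|\le1\}$ and the moment bound on its complement.
\end{proof}

For $k\in\bR$ put $\varrho_k(r)=r^{d-1}e^{r^2/2-2kr}$. We identify a function $f$ on $[0,\infty)$ with the radial function $f(|u|)$. Then, for every $k$,
\begin{equation}\label{eq:rad}
\cL^bf=\frac{(\varrho_kf')'}{2\varrho_k}+\Big(k+\frac{b\cdot u}{|u|}\Big)f'.
\end{equation}
The exponent announced in the Introduction is
\begin{equation}\label{eq:delta}
\delta(k)=\inf\Big\{\int_0^\infty(f')^2\varrho_k\,dr\ :\ f\text{ locally absolutely continuous},\ \int_0^\infty f^2\varrho_k\,dr=1\Big\}.
\end{equation}

\begin{lemma}\label{le:eig}
The function $\delta$ is positive and strictly decreasing, and $\delta(0)=d$. There is a positive decreasing $h_k$ with $h_k'(0)=0$ and $(\varrho_kh_k')'=-\delta(k)\varrho_kh_k$. As a function on $\bR^d$, $h_k$ has a Lipschitz Hessian, and its derivatives of orders $0$ to $3$ decay faster than any power.
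\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the norm of $L^2(\varrho_k)$. Integrating $(f^2\varrho_k)'$ and using $\varrho_k'\ge(r-2k)\varrho_k$, we get, for $R>2|k|$,
\begin{equation}\label{eq:hardy}
f(R)^2\varrho_k(R)+(R-2k)\int_R^\infty f^2\varrho_k\le2\|f\|\,\|f'\|.
\end{equation}
Together with Rellich's theorem on balls, this yields a minimizer $h_k\ge0$ in \eqref{eq:delta}. It is not constant, so $\delta(k)>0$. The Euler--Lagrange equation is $\varrho_k(r)h_k'(r)=-\delta(k)\int_0^rh_k\varrho_k$, so $h_k$ is strictly decreasing and positive. Near $0$ a solution of finite energy is a power series in $r$, and the equation gives $h_k'(0)=0$. This proves the smoothness. By \eqref{eq:hardy} and the Cauchy--Schwarz inequality, $h_k+|h_k'|\le K\varrho_k^{-1/2}$ for large $r$. The equation then gives the decay of $h_k''$ and $h_k'''$.

If $k<l$, then $(\varrho_lh_k')'=-(\delta(k)h_k+2(l-k)h_k')\varrho_l>-\delta(k)h_k\varrho_l$. Multiply by $h_l$ and integrate by parts twice. The terms at infinity are $O(e^{-(l-k)r})$, and we obtain $\delta(l)<\delta(k)$. For $k=0$ the function $e^{-r^2/2}$ solves the equation with eigenvalue $d$, and pairing it with $h_0$ gives $\delta(0)=d$.
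\end{proof}

\subsection{Exact exponents}

For the rest of this section $\kappa_t\equiv\kappa$ and $k=\sqrt\kappa$. The errors in Lemma~\ref{le:gen} are not small relative to $h_k$, so we track a second, polynomially decaying, test function. Put
\[
q=\tfrac12\delta(-k)+3,\qquad p=5q+10,\qquad\omega(u)=(1+|u|^2)^{-p},\qquad y_t=\bE_\bQ\,\omega(U_t)+t^{-q}.
\]

\begin{lemma}\label{le:key}
There are $t_0$ and $R_1$ such that the following hold for all $t\ge t_0$, $\theta\in J$ and $\bQ\in\cQ_\kappa$.
\begin{enumerate}[(i)]
\item $\bQ(|V_t|\le R)\le K_R\,y_t$ for every $R>0$.
\item $y_t\le Kt^{-\delta(k)/2}$. For the avoiding strategy, $y_t\le Kt^{-\delta(-k)/2}$.
\item Let $t_1\ge t_0$, $\mathsf p=\bQ(|U_{t_1}|\le1)>0$ and $t\ge\max(t_1,K/\mathsf p)$. Then $y_t\le K\,\bQ(|V_t|\le R_1)$ and $y_t\ge K^{-1}\mathsf p\,t^{-\delta(-k)/2}$. For the aiming strategy, $y_t\ge K^{-1}\mathsf p\,t^{-\delta(k)/2}$.
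\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:conv},
\begin{equation}\label{eq:VU}
(\bE_t|V_t-U_t|^{2p})^{1/2p}\le K(1+|U_t|/\sqrt t).
\end{equation}
Markov's inequality then gives $\bQ(|V_t|\le R\,|\,\sF_t)\le K_R(\omega(U_t)+t^{-p})$, which proves (i).

Next we claim that, for $f\in\{h_k,h_{-k},\omega\}$ and large $t$,
\begin{equation}\label{eq:glob}
\big|\bE_tf(U_{t+1})-f(U_t)-t^{-1}\cL^{b_t}f(U_t)\big|\le Kt^{-4/3}(\omega(U_t)+t^{-q}).
\end{equation}
On $\{|U_t|\le t^{1/10}\}$ this is Lemma~\ref{le:gen}. On the complement, \eqref{eq:dU} and \eqref{eq:mom} give $\bQ(|\xi|>|U_t|/2\,|\,\sF_t)\le Kt^{-p/2}$. So there each of the three terms on the left is $O(t^{-p/5})=O(t^{-q-2})$, whatever the value of $b_t$.

Let $(h,\lambda)$ be either $(h_k,\delta(k)/2)$ or $(h_{-k},\delta(-k)/2)$, and let $x_t=\bE_\bQ h(U_t)$. For $|b|\le k$ we have $\cL^b\omega\le-(p-1)\omega$ outside a fixed ball. Hence $\cL^b\omega\le-(p-1)\omega+Lh$ everywhere, for some $L\ge2/h(1)$. As $q\ge\lambda+3$, \eqref{eq:glob} gives, for large $t$,
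\begin{equation}\label{eq:y}
y_{t+1}\le\Big(1-\frac{\lambda+2}t\Big)y_t+\frac Ltx_t .
\end{equation}
Consider also the inequalities
\begin{align}
x_{t+1}&\le(1-\lambda/t)x_t+K_0t^{-4/3}y_t,\label{eq:up}\\
x_{t+1}&\ge(1-\lambda/t)x_t-K_0t^{-4/3}y_t.\label{eq:low}
\end{align}
By \eqref{eq:rad} and \eqref{eq:glob}, with a suitable $K_0$, inequality \eqref{eq:up} holds for $h_k$ under any strategy, and for $h_{-k}$ under the avoiding strategy. Likewise \eqref{eq:low} holds for $h_{-k}$ under any strategy, and for $h_k$ under the aiming strategy.

Assume \eqref{eq:up}, and let $v_t=x_t+K_0t^{-1/3}y_t$. Then $v_{t+1}\le(1-\lambda/t+K_0Lt^{-4/3})v_t$, so $x_t\le Kt^{-\lambda}$. Substituting this in \eqref{eq:y} gives $y_t\le Kt^{-\lambda}$, which is (ii).

Assume \eqref{eq:low}, and let $z_t=y_t-Lx_t$. Take $t_0$ so large that also $K_0Lt_0^{-1/3}\le1$. Then
\begin{equation}\label{eq:z}
z_{t+1}\le\big(1-(\lambda+1)/t\big)z_t,\qquad t\ge t_0 .
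\end{equation}
These inequalities remain true for $t\ge t_1$ if all expectations are conditioned on $\{|U_{t_1}|\le1\}$. The conditioned quantities satisfy $z_{t_1}\le2-Lh(1)\le0$. Hence they satisfy $y_t\le Lx_t$ for all $t\ge t_1$, and so $x_{t+1}\ge(1-\lambda/t-K_0Lt^{-4/3})x_t$. Removing the conditioning, we get $x_t\ge K^{-1}\mathsf p\,t^{-\lambda}$. Since $h\le K\omega$, the lower bounds in (iii) follow.

Without conditioning, \eqref{eq:z} gives $z_t\le Kt^{-\lambda-1}$. Thus $y_t\le2Lx_t$ for $t\ge\max(t_1,K/\mathsf p)$. Choose $R_0$ with $h\le\omega/(4L)$ outside $B(0,R_0)$. Then $x_t\le h(0)\bQ(|U_t|\le R_0)+x_t/2$. By \eqref{eq:VU}, $\bQ(|U_t|\le R_0)\le2\bQ(|V_t|\le R_1)$ for a suitable $R_1$. This completes (iii).
\end{proof}

\begin{theorem}\label{th:exp}
Let $\kappa\ge0$ and $\theta\in\Th$. For $0<\varepsilon<1$,
\[
\sup_{\bQ\in\cQ_\kappa}\bQ(|C_\infty-\theta|\le\varepsilon)\asymp\varepsilon^{\delta(\sqrt\kappa)},
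\]
and the aiming strategy attains this order. Every $\bQ\in\cQ_\kappa$ satisfies $\bQ(|C_\infty-\theta|\le\varepsilon)\ge c\,\varepsilon^{\delta(-\sqrt\kappa)}$ with some $c=c(\bQ,\theta)>0$, and the avoiding strategy attains this order.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:key} with $t\asymp\varepsilon^{-2}$, choosing $t_1$ by \eqref{eq:pos}.
\end{proof}

\begin{remark}
For $\kappa>0$ we have $0<\delta(\sqrt\kappa)<d<\delta(-\sqrt\kappa)$. In particular, $\{C_\infty=\theta\}$ has $\bP_\theta$-probability one and is null for all of $\cQ_\kappa$. So the true law is singular to every measure that enters \eqref{eq:V}.
\end{remark}

\subsection{Doubling priors}

Let $J$ be a closed cube or $\bR^d$. A nonzero locally finite measure $\mu$ on $J$ is \emph{doubling} if $\mu(B(x,2r))\le D\mu(B(x,r))$ for some $D$, all $x\in J$ and all $r>0$. We use three standard facts. A doubling measure on $\bR^d$ restricts to one on any cube. A doubling measure on a cube extends to one on $\bR^d$ by repeated reflection. Doubling measures do not charge hyperplanes \cite[Section~I.8.6]{Ste93}.

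For a probability measure $\mu$ on a cube $J\subset\Th$ let $\bP_\mu=\int\bP_\theta\,\mu(d\theta)$. The posterior after $n$ observations with sample mean $x$ of $H$ is
\[
\pi_{n,x}(d\theta)\propto e^{n(\eta(\theta)\cdot x-\Lambda(\theta))}\mu(d\theta).
\]
We denote its mean by $\bar\theta_n(x)$, and the Hellinger distance by $\mathsf h$.

\begin{lemma}\label{le:post}
Let $\mu$ be doubling on $J$. For $n\ge1$ and $x,c\in J$,
\[
|\bar\theta_n(c)-c|\le Kn^{-1/2},\qquad\mathsf h\Big(\int P_\theta\,\pi_{n,x}(d\theta),\ P_{\bar\theta_n(c)}\Big)\le K\big(n^{-1}+|x-c|\big),
\]
where $K$ depends on $\mu$ only through $D$.
\end{lemma}

\begin{proof}
We have $\pi_{n,x}\propto e^{-n\,\mathrm{KL}(P_x\|P_\theta)}\mu(d\theta)$, and $\mathrm{KL}(P_x\|P_\theta)\asymp|x-\theta|^2$ on $J\times J$. Put $B=B(x,n^{-1/2})$. The normalizing constant is at least $K^{-1}\mu(B)$, while $\mu(B(x,2^jn^{-1/2}))\le D^j\mu(B)$. Summing over dyadic annuli,
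\begin{equation}\label{eq:four}
\int|\theta-x|^4\pi_{n,x}(d\theta)\le Kn^{-2}\sum_{j\ge0}(16D)^je^{-4^j/K}\le Kn^{-2}.
\end{equation}
This gives the first claim. It also bounds the Jacobian of $\bar\theta_n$, which is $n$ times the posterior covariance of $\theta$ and $\eta(\theta)$. Since $\theta\mapsto P_\theta$ is Lipschitz on $J$ for $\mathsf h$, it remains to prove the second claim for $c=x$.

Let $\bar\theta=\bar\theta_n(x)\in J$. By regularity there is $r_0>0$ such that $\theta\mapsto dP_\theta/dP_{\bar\theta}$ is a $C^2$ map from $B(\bar\theta,r_0)$ to $L^2(P_{\bar\theta})$, with bounds uniform over $J$. Let $\pi'$ be $\pi_{n,x}$ conditioned on this ball; we may assume $n$ large. By \eqref{eq:four}, $\pi'$ is within $Kn^{-2}$ of $\pi_{n,x}$ in total variation, so its mean is $\bar\theta+O(n^{-2})$. Taylor's formula now gives
\[
\Big\|\int\frac{dP_\theta}{dP_{\bar\theta}}\,\pi'(d\theta)-1\Big\|_{L^2(P_{\bar\theta})}\le Kn^{-1}.
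\]
The claim follows, because $\mathsf h^2$ is bounded by a multiple of the total variation distance and also by the $\chi^2$ divergence.
\end{proof}

We can now identify the limit laws.

\begin{theorem}\label{th:main}
Let $J\subset\Th$ be a closed cube.
\begin{enumerate}[(a)]
\item For every $\kappa\ge0$ and $\bQ\in\cQ_\kappa$, the law of $C_\infty$ restricted to $J$ is doubling on $J$.
\item For every doubling probability measure $\mu$ on $J$ there are $\kappa$, depending on $\mu$ only through $D$, and $\bQ\in\cQ_\kappa$ such that $\bQ(\,\cdot\,|\,C_\infty\in J)$ and $\bP_\mu$ are equivalent on $\sigma(Z_2,Z_3,\ldots)$. In particular, the law of $C_\infty$ restricted to $J$ is equivalent to $\mu$.
\item For every $\kappa>0$ there is $\bQ\in\cQ_\kappa$ under which the law of $C_\infty$ restricted to $J$ is singular to Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\theta_0\in J$ choose $t_1\ge t_0$ as in \eqref{eq:pos}. On the event in \eqref{eq:pos} we have $|U_{t_1}|\le1$ for all targets $\theta$ near $\theta_0$. By compactness and Lemma~\ref{le:key}(i),(iii), there is $t_2$, depending on $\bQ$, such that
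\[
\bQ(|V_t|\le R)\le K_R\,\bQ(|V_t|\le R_1),\qquad t\ge t_2,\ \theta\in J,\ R>0.
\]
Let $x\in J$ and let $r$ be small. The set $B(x,r)\cap J$ contains a ball $B(\theta,r/(2\sqrt d))$, and $B(x,2r)\subset B(\theta,3r)$. Taking $t\asymp r^{-2}$ and a large fixed $R$, we obtain the doubling inequality for small $r$. For the remaining $r$ it follows by compactness, since by Theorem~\ref{th:exp} all balls in $J$ have positive mass.

(b) For $t\ge2$ let $\psi_t=\bar\theta_{t-1}(C_t)$ if $C_t\in J$ and this point belongs to $\tau(t,C_t)$. In all other cases let $\psi_t=C_t$. Put $\bQ=\bQ^\psi$. By Lemma~\ref{le:post}, for $\kappa$ large the second condition follows from the first.

Let $G$ be the event that $C_t$ converges to an interior point of $J$. Then $\bP_\mu(G)=1$, and by (a), $G=\{C_\infty\in J\}$ up to a $\bQ$-null set. Let $\bar H_t$ be the mean of $H(Z_2),\ldots,H(Z_t)$. By \eqref{eq:C},
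\[
(t-1)\bar H_t=tC_t-c_1+\sum_{s<t}(w_s^{-1}-1)\big((s+1)C_{s+1}-sC_s\big).
\]
The last sum is either $0$ or $C_t-c_1+\sum_{s<t}C_{s+1}/s$. So on $G$ we have $|\bar H_t-C_t|=O(\ln t/t)$, and both points eventually lie in $J$. Let $\mathsf h_t$ be the Hellinger distance between the conditional laws of $Z_{t+1}$ given $\sF_t$ under $\bP_\mu$ and under $\bQ$. By Lemma~\ref{le:post}, $\mathsf h_t=O(\ln t/t)$ on $G$.

We now use the Kabanov--Liptser--Shiryaev theorem \cite[Section~VII.6]{Shi96}: two laws that are equivalent on every $\sF_t$ are equivalent on the event $\{\sum_t\mathsf h_t^2<\infty\}$. This event contains $G$, which proves the equivalence. Under $\bP_\mu$ the law of $C_\infty$ is $\mu$.

(c) By \cite{Car67} there is a singular measure $\mu_1$ on an interval, with full support, such that $\mu_1(I)/\mu_1(I')\to1$ uniformly for adjacent intervals $I,I'$ of equal length tending to $0$. Let $\mu$ be the normalized product on $J$ of $\mu_1$ and Lebesgue measure in the other coordinates. It is doubling and singular.

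Let $x_n$ converge to an interior point $x$ of $J$. The images of $\mu$ under $\theta\mapsto\sqrt n(\theta-x_n)$, suitably normalized, converge vaguely to Lebesgue measure. With \eqref{eq:four}, this shows that the images of $\pi_{n,x_n}$ converge to $N(0,M(x))$, together with their means. Thus $\sqrt n(\bar\theta_n(x_n)-x_n)\to0$. For any $\kappa>0$ we therefore have $\psi_t=\bar\theta_{t-1}(C_t)$ eventually on $G$, and the proof of (b) applies.
\end{proof}

A set is called \emph{thin} if it is null for every doubling measure on $\bR^d$. The next result describes when an almost sure statement made within the adaptive robust model can fail under the true law.

\begin{corollary}\label{co:thin}
For a Borel set $E\subset\Th$ the following are equivalent:
\begin{enumerate}[(i)]
\item $E$ is thin;
\item $\bQ(C_\infty\in E)=0$ for all $\kappa$ and all $\bQ\in\cQ_\kappa$;
\item there is an event $\Gamma$, null for all measures in $\bigcup_\kappa\cQ_\kappa$, with $\bP_\theta(\Gamma)>0$ for every $\theta\in E$.
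\end{enumerate}
\end{corollary}

\begin{proof}
Cover $\Th$ by countably many closed cubes contained in it. Theorem~\ref{th:main}(a) shows that (i) implies (ii). For (iii), take $\Gamma=\{C_\infty\in E\}$. Finally, assume (iii), and let $\mu$ be the normalized restriction of a doubling measure to one of the cubes. By Theorem~\ref{th:main}(b), $\bP_\mu(\Gamma)=0$, so $\mu(E)=0$.
\end{proof}

\begin{remark}
Smooth hypersurfaces are thin \cite[Section~I.8.6]{Ste93}, whereas for $d\ge2$ some rectifiable curves are not \cite{GKS10}. So at no fixed level can nature steer the estimator onto a smooth hypersurface in $\Th$, such as the covariance matrices with a zero correlation. Yet at a high enough level it can steer it, with positive probability, onto a suitable curve of finite length.
\end{remark}

\section{Growing confidence levels}\label{sec:grow}

We next determine how much larger the regions must be for atoms to appear. Put $N(k)=k^{2d-1}e^{-2k^2}$. For $k\ge\max(5,d)$ define $f_k$ by
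\[
f_k(0)=0,\qquad f_k'(r)=\frac{2N(k)}{\varrho_k(r)}\int_0^r\varrho_k\quad\text{for }r\le2k+5,
\]
and let $f_k$ be constant beyond $2k+5$. By \eqref{eq:rad},
\begin{equation}\label{eq:Lf}
\cL^bf_k=N(k)+(k+b\cdot u/|u|)f_k',\qquad|u|<2k+5.
\end{equation}

\begin{lemma}\label{le:f}
With constants depending only on $d$:
\begin{enumerate}[(i)]
\item $f_k\le K$, $f_k(2k-1)\ge1/K$, and $f_k(1)\to0$ as $k\to\infty$;
\item $f_k\le Kk^{2d+1}f_k'$ on $[0,2k+5)$;
\item for $|u|<2k+5$, the gradient of $f_k$, its Hessian and the Lipschitz constant of its Hessian are at most $Kk^{2d+2}$;
\item $f_l\le f_k$ on $[0,2k-1]$ whenever $l\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f_k'(r)=rG(r)$, where
\[
G(r)=2k^{2d-1}e^{-(r-2k)^2/2}\chi(r),\qquad\chi(r)=\int_0^1s^{d-1}e^{-2krs+r^2s^2/2}\,ds .
\]
Since $r\le3k$, the last exponent lies between $-2krs$ and $-krs/2$, so $\chi(r)\asymp(1+kr)^{-d}$. Hence $f_k'\asymp e^{-(r-2k)^2/2}$ on $[k,2k+5]$, and $f_k'\le Kk^{2d}e^{-k^2/2}$ on $[0,k]$. This gives (i). For $x\le r\le2k+5$ the same formula gives $f_k'(x)\le Kk^{2d}f_k'(r)$, and (ii) follows. For (iii), note that $\nabla f_k=G(|u|)u$ and that $G,G',G''$ are $O(k^{2d+1})$. Finally, $\partial_k\ln f_k'(r)\le(2d-1)/k-4k+2r\le0$ for $r\le2k-1$, which gives (iv).
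\end{proof}

\begin{theorem}\label{th:test}
Let $\kappa_t\ge1$ be nondecreasing and $O(\ln t)$, and let $\theta\in\Th$. There is $\bQ\in\cQ$ with $\bQ(C_\infty=\theta)>0$ if and only if
\begin{equation}\label{eq:test}
\sum_{t\ge1}\frac{\kappa_t^{\,d-1/2}e^{-2\kappa_t}}{t}<\infty .
\end{equation}
In that case the aiming strategy provides such a measure.
\end{theorem}

\begin{proof}
The series is $\sum_tN(k_t)/t$. By Lemma~\ref{le:f}(i),(iii), the error in Lemma~\ref{le:gen} for $f_k$ is at most $Kt^{-5/4}$ whenever $k=O(\sqrt{\ln t})$ and $|U_t|<2k+4$.

\emph{Sufficiency.} If \eqref{eq:test} holds, then $k_t\to\infty$. Use the aiming strategy, fix a large $t_1$, and work on $\{|U_{t_1}|\le1\}$. Let $\sigma$ be the first $t>t_1$ with $|U_t|\ge2k_{t-1}-1$, and let $F_t=f_{k_{t-1}}(U_t)$. By \eqref{eq:Lf} and Lemma~\ref{le:f}(iv),
\[
\bE_tF_{t+1}\le F_t+N(k_t)/t+Kt^{-5/4},\qquad t_1\le t<\sigma .
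\]
Since $F\ge0$ and $F_\sigma\ge1/K$, optional stopping gives
\[
\bQ(\sigma<\infty\,|\,\sF_{t_1})\le Kf_{k_{t_1-1}}(1)+K\sum_{t\ge t_1}\big(N(k_t)/t+t^{-5/4}\big)<1
\]
for $t_1$ large. On $\{\sigma=\infty\}$ we have $C_t\to\theta$, and we conclude by \eqref{eq:pos}.

\emph{Necessity.} Suppose that the series diverges. Enlarging the regions enlarges $\cQ$, so we may replace $\kappa_t$ by $\lceil\max(\kappa_t,\frac14\ln\ln t)\rceil$ for $t\ge3$. The new series still diverges. If $\kappa_t\ge\frac14\ln\ln t$ eventually, its terms change only by bounded factors. Otherwise, for infinitely many $T$, its partial sum up to $T$ is at least $e^{-2}\sqrt{\ln T}$.

Now $\kappa_t=j$ on an epoch $[a_j,a_{j+1})$, possibly empty. With $\ell_j=\ln(a_{j+1}/a_j)$ we have $\sum_jN(\sqrt j)\ell_j=\infty$. Call an epoch \emph{long} if $\ell_j\ge e^j$. The other epochs make a finite contribution to this sum. For a long epoch with $j$ large write
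\[
k=\sqrt j,\quad a=a_j,\quad a'=\lceil ae^{\ell_j/3}\rceil,\quad a''=\lceil ae^{2\ell_j/3}\rceil,
\]
and note that $\ln a_{j+1}\le e^{4j}+1$. Fix $\bQ\in\cQ$.

\emph{Step 1: almost surely, in infinitely many long epochs, $|U_t|\ge2k+4$ for some $t\in[a,a'']$.} Let $l=k+1/k$ and $\alpha=k^{-2d-3}$, so that $N(l)\asymp N(k)$. By \eqref{eq:Lf} and Lemma~\ref{le:f}(ii),
\[
\cL^bf_l\ge N(l)+f_l'/k\ge N(l)+\alpha f_l\qquad\text{for }|b|\le k,\ |u|<2k+4 .
\]
Let $\sigma$ be the first $t\ge a$ with $|U_t|\ge2k+4$. Put $\mathsf p_j=\bQ(\sigma\le a''\,|\,\sF_a)$ and $\phi_t=\bE_a[f_l(U_t)1_{\{\sigma>t\}}]$. For $a\le t<a''$,
\[
\phi_{t+1}\ge(1+\alpha/t)\phi_t+(1-\mathsf p_j)N(l)/t-K\,\bQ(\sigma=t+1\,|\,\sF_a)-Kt^{-5/4}.
\]
Let $\zeta_t=1$ for $t\le a'$, and $\zeta_{t+1}=\zeta_t/(1+\alpha/t)$ for $t\ge a'$, so that $\zeta_{a''}\le e^{-\alpha\ell_j/8}$. Multiply the last display by $\zeta_{t+1}$ and sum over $t$. With $s_j=N(l)\ell_j/3$ we get
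\[
(1-\mathsf p_j)s_j\le K\mathsf p_j+\varepsilon_j,\qquad\varepsilon_j=Ke^{-\alpha\ell_j/8}+K\sum_{a\le t<a''}t^{-5/4}.
\]
Hence $\mathsf p_j\ge(s_j-\varepsilon_j)/(s_j+K)$. Over the long epochs $\sum s_j=\infty$ and $\sum\varepsilon_j<\infty$, so $\sum\mathsf p_j=\infty$. The conditional Borel--Cantelli lemma completes the step.

\emph{Step 2: if $j$ is large, $t\in[a,a'']$ and $|U_t|\ge2k+4$, then $\bQ(C_\infty=\theta\,|\,\sF_t)\le1/2$.} If $|U_t|>t^{1/20}$, this follows from Lemma~\ref{le:conv} and Markov's inequality. Otherwise, let $\varsigma$ be the first $s\ge t$ with $|C_s-\theta|>t^{-2/5}$. By the same lemma, $\bQ(\varsigma<\infty\,|\,\sF_t)=o(1)$ as $j\to\infty$. Consider
\[
Y_s=\sqrt t\,\frac{U_t}{|U_t|}\cdot M(\theta)^{-1/2}(C_{s\wedge\varsigma}-\theta),\qquad s\ge t,
\]
which starts at $Y_t\ge2k+4$. Its martingale part has total variance at most $(1+o(1))\,t\sum_{s\ge t}s^{-2}=1+o(1)$. Its total drift is bounded in absolute value by
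\[
(1+Kt^{-2/5})\sqrt t\sum_{s\ge t}k_ss^{-3/2}+Kt^{-1/2}\le2k+o(1)+K\sqrt{\frac{t\ln a_{j+1}}{a_{j+1}}}=2k+o(1),
\]
because $t/a_{j+1}\le2\exp(-e^j/3)$. On $\{\varsigma=\infty,\ C_\infty=\theta\}$ we have $Y_\infty=0$, so the martingale part ends below $-3$. By Chebyshev's inequality this has probability at most $1/9+o(1)$, which completes the step.

By L\'evy's zero-one law, $\bQ(C_\infty=\theta\,|\,\sF_t)\to1$ almost surely on $\{C_\infty=\theta\}$. Steps 1 and 2 show that this event is null.
\end{proof}

\begin{remark}
For $\kappa_t=c\ln\ln t$ (for large $t$), \eqref{eq:test} holds exactly when $c>1/2$. By the law of the iterated logarithm, the true parameter leaves the regions infinitely often when $c<2$. So for $1/2<c<2$ nature can force any limit with positive probability, although the regions are still too small to retain the truth.
\end{remark}

\section{Unknown covariance example and the risk-sensitive value}\label{sec:ex}

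In this section $P_\theta=N(0,\theta)$, $H(z)=(z_iz_j)_{i\le j}$, $\Th$ is the cone of positive definite matrices, $d=m(m+1)/2$, and $\kappa$ is constant. In terms of the Frobenius norm,
\[
\tau(t,c)=\big\{\theta\in\Th:\ \|c^{-1/2}\theta c^{-1/2}-I\|_F^2\le2\kappa/t\big\}.
\]
For $m=2$ these are the ellipsoids of \cite[Section~4]{BCC21}. In this model the lower bound of Theorem~\ref{th:exp} is uniform.

\begin{lemma}\label{le:unif}
For $\theta\in\Th$ and $0<\varepsilon<1$ we have $\inf_{\bQ\in\cQ_\kappa}\bQ(|C_\infty-\theta|\le\varepsilon)\asymp\varepsilon^{\delta(-\sqrt\kappa)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:key} it suffices to find $t_1\ge t_0$ with $\inf_\bQ\bQ(|U_{t_1}|\le1)>0$. Fix $s\ge\max(t_0,8\kappa)$. By Lemma~\ref{le:conv} there is $L$ with $\bQ(|C_s|\le L)\ge1/2$ for all $\bQ$. By the central limit theorem there are $t_1>s$ and a bounded set $\Gamma$ of positive Lebesgue measure such that $|C_s|\le L$ and $(Z_{s+1},\ldots,Z_{t_1})\in\Gamma$ imply $|U_{t_1}|\le1$. Along such paths $C_t$ is bounded, $C_t\succeq c_1/t$, and $C_t/2\preceq\psi_t\preceq2C_t$ for $s\le t<t_1$. So the conditional densities are bounded below, uniformly in $\psi$.
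\end{proof}

Assume that each $\mathsf r(\cdot,a)$ is bounded and Lipschitz, and that
\begin{equation}\label{eq:contr}
|S(x,a,z)-S(x',a,z')|\le L_0|x-x'|+L_1|z-z'|,\qquad L_0<1 .
\end{equation}
The linear dynamics and the tamed quadratic reward of \cite{BCC21}, with the matrices used in its Section~5, satisfy these conditions. Let $g(\theta)$ be the optimal risk-neutral long-run average reward when $\theta$ is known.

\begin{theorem}\label{th:value}
Under these assumptions $g$ extends continuously to $\overline\Th$, and for $\gamma\ne0$
\[
\cV(\gamma):=\lim_{\beta\uparrow1}\cV_\beta(\gamma)=\inf_{\bQ\in\cQ_\kappa}\frac1\gamma\ln\bE_\bQ\,e^{\gamma g(C_\infty)} .
\]
Suppose further that $|g(c)-g(\theta)|\asymp\min(1,|c-\theta|^2)$ on $\Th$ for some $\theta\in\Th$. Then
\begin{align*}
\cV(\gamma)&=g(\theta)-\frac{\delta(-\sqrt\kappa)}2\,\frac{\ln\gamma}\gamma+O(1/\gamma)&&\text{as }\gamma\to+\infty,\text{ if $\theta$ maximizes $g$},\\
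\cV(\gamma)&=g(\theta)+\frac{\delta(\sqrt\kappa)}2\,\frac{\ln|\gamma|}{|\gamma|}+O(1/|\gamma|)&&\text{as }\gamma\to-\infty,\text{ if $\theta$ minimizes $g$}.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq:contr}, the risk-neutral discounted value functions for known $\theta$ have a common Lipschitz constant. Letting the discount factor tend to one along a subsequence, the Arzel\`a--Ascoli theorem gives uniformly Lipschitz functions $u_\theta$, with $u_\theta(0)=0$, such that
\begin{equation}\label{eq:acoe}
g(\theta)+u_\theta(x)=\max_{a\in A}\Big\{\mathsf r(x,a)+\int u_\theta(S(x,a,z))P_\theta(dz)\Big\}.
\end{equation}
Couple the Gaussian laws through the square roots of their covariances. Replacing $P_\theta$ by $P_{\theta'}$ then changes the integral by at most $K|\theta-\theta'|^{1/2}$. So $(g(\theta),u_\theta)$ solves the equation for $\theta'$ up to this error, and $|g(\theta)-g(\theta')|\le K|\theta-\theta'|^{1/2}$.

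Fix $s$, and let $\vartheta\in\Th$ be $\sF_s$-measurable, countably valued, and within $1/s$ of $C_s$. For $t\ge s$ and any control,
\[
\mathsf r(X_t,\varphi_t)\le g(\vartheta)+u_\vartheta(X_t)-\bE_tu_\vartheta(X_{t+1})+K|\psi_t-\vartheta|^{1/2}.
\]
For the control that attains the maximum in \eqref{eq:acoe} at $\vartheta$, the reverse inequality holds with $-K$ in place of $K$. Lemma~\ref{le:conv} and \eqref{eq:contr} give
\[
\bE_\bQ|X_t|^2\le K,\qquad\bE_\bQ\big(|\psi_t-\vartheta|^{1/2}+|C_\infty-\vartheta|^{1/2}\big)\le Ks^{-1/4}.
\]
Sum over $t\ge s$ with weights $(1-\beta)\beta^{t-1}$. The terms $u_\vartheta(X_t)-u_\vartheta(X_{t+1})$ contribute $O(1-\beta)$ in $L^1$, by summation by parts. The remaining martingale differences contribute $O(\sqrt{1-\beta})$. Thus the normalized total reward is at most $g(C_\infty)$, and for one control is equal to it, up to an error of $L^1$ norm at most $K(s(1-\beta)+\sqrt{1-\beta}+s^{-1/4})$, uniformly in $\varphi$ and $\bQ$. Both variables are bounded by $\sup|\mathsf r|$. Letting $\beta\uparrow1$ and then $s\to\infty$ proves the first claim.

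For the expansions let $\Xi=|g(C_\infty)-g(\theta)|$, and write
\[
\bE_\bQ e^{-|\gamma|\Xi}=\int_0^\infty e^{-v}\,\bQ(\Xi\le v/|\gamma|)\,dv .
\]
By Lemma~\ref{le:unif} and Theorem~\ref{th:exp}, the infimum over $\bQ$ is of order $|\gamma|^{-\delta(-\sqrt\kappa)/2}$ and the supremum is of order $|\gamma|^{-\delta(\sqrt\kappa)/2}$. The avoiding and the aiming strategies attain these orders. The infimum determines $\cV(\gamma)$ in the first case, and the supremum in the second.
\end{proof}

For instance, if $m=1$, $S(x,a,z)=z$ and $\mathsf r(x,a)=\pm x^2e^{-x^2/2}$, then $g(\theta)=\pm\theta(1+\theta)^{-3/2}$ satisfies the last hypothesis at $\theta=2$. For the adaptive method, that is $\kappa=0$, both expansions have the classical Laplace coefficient $d/2$. Any positive confidence level replaces $d$ by the two distinct numbers $\delta(\pm\sqrt\kappa)$.

\end{document}
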